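# A Phase Transition at π/4 for Safeguarded Guaranteed Descent Conjugate Gradient Methods on Quadratics

Claude

*Autonomous unpublished manuscript*

The guaranteed descent conjugate gradient methods of Liu and Huang contain a free vector $v_k$ and a safeguard constant $\epsilon$. We study them with exact line search on strongly convex quadratics in Hilbert space, under the restriction $\|v_k\|\le c\epsilon/k$. For a large condition number $\kappa$, let $R$ be the best worst-case root convergence factor. We prove that $1-R$ has order $\kappa^{-1}$ if $c<\pi/4$, order $\kappa^{-3/4}(\log\kappa)^{1/2}$ if $c=\pi/4$, and order $\kappa^{-1/2}$ if $c>\pi/4$. These orders are attained by explicit rules that use bounds on the spectrum. They cannot be improved even if $v_k$ is chosen with full knowledge of the problem.

## 1. Introduction

To minimize a smooth function $f$ with gradient $g$, a conjugate gradient method computes

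$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1},\tag{1}$$

where $g_k=g(x_k)$ and $\alpha_k$ comes from a line search. Hager and Zhang [1] found a parameter $\beta_k$ that gives descent for every line search. Dai [2] generalized it, and Zhang and Li [3] bounded its denominator from below. Building on these ideas, Liu and Huang [4] introduced

$$\beta_k=\frac{g_k^Tv_k}{\max\{\xi_k,\epsilon\|d_{k-1}\|\}}-\frac{\theta_k\|v_k\|^2g_k^Td_{k-1}}{(\max\{\xi_k,\epsilon\|d_{k-1}\|\})^2}.\tag{2}$$

For a constant $\theta_k>1/4$ and any bounded vectors $v_k$, their argument gives $g_k\to0$ under the weak Wolfe conditions and the usual assumptions on $f$.

The safeguard in (2) gives the length of $v_k$ a geometric meaning. With exact line search, $g_k^Td_{k-1}=0$, and hence

$$d_k=-g_k+t_k\|g_k\|\frac{d_{k-1}}{\|d_{k-1}\|},\qquad |t_k|\le\frac{\|v_k\|}{\epsilon}.\tag{3}$$

We call $t_k$ the *tilt*. Its modulus is the tangent of the angle between $d_k$ and $-g_k$. Conversely, any tilt is produced by $\xi_k=0$ and $v_k=\epsilon t_kg_k/\|g_k\|$.

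In all four specific methods of [4], $v_k$ tends to zero. This raises a question: how fast may $v_k$ vanish before the family (2) loses its advantage over steepest descent?

We answer it for quadratics. Let $r=\limsup_k\|g_k\|^{1/k}$ and

$$R_c(\kappa)=\sup_{f,\,x_0}\ \inf_{|t_k|\le c/k}\ r,\tag{4}$$

where $f$ ranges over the strongly convex quadratics on Hilbert spaces with condition number at most $\kappa$, and the line search is exact. We prove that, for fixed $c>0$ and $\kappa\to\infty$,

$$1-R_c(\kappa)\asymp\begin{cases}\kappa^{-1},&c<\pi/4,\\ \kappa^{-3/4}(\log\kappa)^{1/2},&c=\pi/4,\\ \kappa^{-1/2},&c>\pi/4.\end{cases}\tag{5}$$

The implied constants depend only on $c$. Thus the asymptotic cost of one digit of accuracy drops from order $\kappa$ to order $\sqrt\kappa$ as $c$ crosses $\pi/4$, and a third order appears at the crossing.

The closest earlier work concerns gradient methods. Akaike [5] proved that steepest descent settles into a zigzag between the two ends of the spectrum. Pronzato, Wynn, and Zhigljavsky [6] treated Hilbert spaces and the stability of the zigzag. From these papers we take the description of the iteration by spectral measures and the monotonicity of their variance.

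The zigzag can be broken by changing the step length; see, for example, [7–9]. Young [10] obtained the factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ with Chebyshev steps, and inverse steps with the arcsine distribution give the same factor [11–13]. We use this property of the arcsine distribution, and the established link between matrix iterations and potential theory [13, 14]. Those acceleration results give up exact line search. Here every step is exact, and the desired step lengths must be induced by vanishing changes of direction. To our knowledge, neither the constant nor the critical order in (5) has appeared in the literature.

The constant has a simple heuristic explanation. In the slowest zigzag, the gradient makes an angle $\pi/4$ with the extreme eigenvectors, and each tilt rotates this picture. Rotating it uniformly through $\pi/4$ in $N$ steps gives arcsine distributed inverse step lengths, and it needs tilts of size $\pi/(4N)$.

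Section 2 presents the algorithm and its rate. Section 3 proves the matching lower bounds and completes the proof of (5). Section 4 concludes.

## 2. Algorithm and Convergence

The following assumption is in force throughout.

**Assumption 1.** The objective is $f(x)=\frac12\langle x,Ax\rangle$ on a real Hilbert space. The operator $A$ is self-adjoint with spectrum in $[\mu,L]$, where $\mu>0$ and $\kappa=L/\mu\ge2$. The directions have the form (3), and the line search is exact. If the iteration terminates, we set $r=0$.

Write $h=(L-\mu)/2$ and $\bar m=(L+\mu)/2$. Since $f$ decreases,

$$\|g_l\|\le\sqrt\kappa\,\|g_k\|\qquad(l\ge k).\tag{6}$$

For a normalized gradient $e$ with spectral measure $\nu$, put

$$m=\langle e,Ae\rangle,\qquad s=\|(A-m)e\|.$$

These are the mean and the standard deviation of $\nu$. If $s>0$, also put

$$e'=\frac{(A-m)e}{s},\quad m'=\langle e',Ae'\rangle,\quad Q(\lambda)=(\lambda-m)(\lambda-m')-s^2,\quad \delta^2=\int Q^2d\nu .$$

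The polynomial $Q$ is orthogonal to $1$ and $\lambda$ in $L^2(\nu)$, so it has the least norm among monic quadratics. Its zeros $\ell^-<\ell^+$ lie in the convex hull of the support of $\nu$. With $\hat h=(\ell^+-\ell^-)/2$ and $\omega=(m-m')/(2\hat h)$, we have

$$m+m'=\ell^-+\ell^+,\qquad s^2=(m-\ell^-)(\ell^+-m)=\hat h^2(1-\omega^2).\tag{7}$$

A steepest descent step replaces $e$ by $-e'$, multiplies the gradient norm by $s/m$, and replaces $s^2$ by $s^2+\delta^2/s^2$.

The algorithm steers $\omega$ along a prescribed path. A *profile* is a positive step function $p$ on an interval $[a,\pi/2]$, where $0<a\le\pi/3$. Define

$$\tau(\chi)=1-\int_a^\chi p,\qquad T=\frac{\tau(\pi/2)}4,\qquad K(\varphi,\chi)=\log\left|1-\frac{\sin^2\varphi}{\sin^2\chi}\right|.$$

We call the profile *$c$-feasible* if $T>0$ and

$$\inf_\chi\frac{p(\chi)}{\tau(\chi)}>\frac1{2c},\tag{8}$$

$$\int_a^{\pi/2}K(\varphi,\chi)\,p(\chi)\,d\chi\le0\qquad(0\le\varphi\le\pi/2).\tag{9}$$

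Condition (8) will ensure that the tilts suffice to follow the path. Condition (9) will keep the interior of the spectrum suppressed. Let $\chi(\tau)$ be the inverse of $\tau(\chi)$ on $[4T,1]$, extended by $\pi/2$ on $[T,4T]$.

**Algorithm 2.**

*Step 0.* Take $c\ge\pi/4$ and a $c$-feasible profile. Choose an even $n\ge12$ such that (8) still holds with $c'=c(1-1/n)$ in place of $c$. Set $h_*=\mu/4$ and $s_*=\frac12h_*\sin a$. Choose $t_*>0$ sufficiently small in terms of $\mu,L,a,n$. Set $j=0$.

*Step 1.* If $j=0$, set $\psi_j^*=0$. Otherwise let $N$ be the integer power of $1/T$ with $TN<nj\le N$, and set $\psi_j^*=\pi/2-\chi(nj/N)$.

*Step 2.* Compute $s_j,\hat h_j,\omega_j$ for the gradient $g_{nj}$, and let $\bar t_j=\min\{t_*,c/(n(j+1))\}$. If $s_j\ge s_*$ and $\hat h_j\ge h_*$, set

$$\hat t_j=\bar t_j\,\operatorname{sign}(\sin\psi_j^*-\omega_j).$$

Otherwise set $\hat t_j=0$.

*Step 3.* Perform a block of $n$ iterations, with $t_{nj}=0$ and $t_{nj+i}=(-1)^{i+1}\hat t_j$ for $1\le i<n$. Stop if a gradient vanishes. Otherwise increase $j$ by one and return to Step 1.

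These tilts satisfy $|t_k|\le c/k$. In this section a subscript $j$ refers to the gradient $g_{nj}$. Up to the end of Theorem 6, constants may depend on $\mu$, $L$, and the parameters of the algorithm.

Our first lemma concerns a single step with an arbitrary tilt.

**Lemma 3.** *If $t=t_k$ satisfies $|t|\le1$, and $m,s$ belong to $g_k$, then*

$$\frac1{\alpha_k}=m+O(t),\qquad \frac{\|g_{k+1}\|}{\|g_k\|}=\frac sm+O(t).\tag{10}$$

*If $s\ge\zeta>0$ and $t$ is sufficiently small, the new standard deviation satisfies*

$$s^+\ge s-2|t|\sqrt{h^2-s^2}-C_\zeta t^2.\tag{11}$$

*Proof.* Write $d=d_k/\|g_k\|=-e+tu$, where $u\perp e$ is a unit vector. Then

$$q:=1/\alpha_k=\langle d,Ad\rangle=m-2ts\langle e',u\rangle+O(t^2),$$

and

$$z:=\frac{q\,g_{k+1}}{\|g_k\|}=qe+Ad=-se'+t\bigl(Au-2s\langle e',u\rangle e\bigr)+O(t^2).$$

This proves (10), with $se'$ read as $0$ if $s=0$.

For $s\ge\zeta$ we obtain $\|z\|=s-t\langle e',Au\rangle+O(t^2)$ and $\langle z,e\rangle=-ts\langle e',u\rangle+O(t^2)$. Since $z\perp d$,

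$$s^+\sqrt{1+t^2}\ge\frac{\langle z,Ad\rangle}{\|z\|}=\|z\|-\frac{q\langle z,e\rangle}{\|z\|}=s-t\langle(A-m)e',u\rangle+O(t^2).$$

From $\|A-\bar m\|\le h$ we get

$$(m-\bar m)^2+s^2\le h^2.\tag{12}$$

Also, $(A-\bar m)e'$ has component $s$ along $e$, so its component along $u$ has modulus at most $\sqrt{h^2-s^2}$. Hence $|\langle(A-m)e',u\rangle|\le2\sqrt{h^2-s^2}$, and (11) follows. □

Next we describe a whole block.

**Lemma 4.** *Suppose that a block starts at $e$ with $s\ge s_*$ and uses $\hat t_j=t$, where $|t|\le t_*$. Then it ends at the normalized gradient $w(A)e$, where $w$ is a polynomial whose coefficients differ by $O(t)$ from those for $t=0$. Moreover,*

$$m^+=m+2(n-1)ts+O(t^2+\delta^2),\tag{13}$$

$$s^+\ge s+(n-1)t(m'-m)+\delta^2/C-Ct^2,\tag{14}$$

$$w(\lambda)=\bigl(1+Q(\lambda)/s^2\bigr)^{n/2}+O(|t|+\delta^2)\quad\text{on }[\mu,L],\tag{15}$$

$$\|g^+\|/\|g\|=\bigl(1+\ell^-\ell^+/s^2\bigr)^{-n/2}+O(|t|+\delta^2).\tag{16}$$

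*Proof.* The block begins with a steepest descent step. Therefore all its scalar quantities are obtained from $t$ and finitely many moments of $\nu$ by rational operations and square roots. At $t=0$, all intermediate means are at least $\mu$ and all standard deviations are at least $s_*$. By compactness, these quantities are smooth functions of $t$ and the moments, with bounded derivatives for $|t|\le t_*$.

Let $\bar\nu$ be the Gauss quadrature measure on $\{\ell^-,\ell^+\}$. It has the same moments as $\nu$ up to degree three. Division by $Q^2$ shows that each higher moment differs by $O(\delta^2)$. Thus replacing $\nu$ by $\bar\nu$ changes the quantities of the block, and their derivatives in $t$, by $O(\delta^2)$.

For $\bar\nu$ the iteration takes place in a plane. For small tilts, the previous direction is a positive multiple of the current $e'$. The next normalized gradient is orthogonal to $-e+t_ke'$, so it equals $-(e'+t_ke)/\sqrt{1+t_k^2}$. Its mean is

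$$\ell^-+\ell^+-m+2t_ks+O(t_k^2).$$

The alternating tilts therefore change $m$ by $2(n-1)ts+O(t^2)$ over the block. By (7), they change $s$ by $(n-1)t(m'-m)+O(t^2)$. At $t=0$ the planar iteration has period two, and (15) and (16) hold without error.

This proves (13), (15), and (16) for $\nu$. For (14), note in addition that $s^+\ge(s^2+\delta^2/s^2)^{1/2}$ at $t=0$. This gain absorbs the error $O(t\delta^2)$ when $t_*$ is small. □

The next lemma shows that the zeros of $Q$ approach the ends of the support on average.

**Lemma 5.** *Suppose that $s_{j_0}\ge s_*$ in Algorithm 2. Then, for all $j\ge j_0$, we have $s_j\ge s_*$, and the convex hull $[\lambda_-,\lambda_+]$ of the support of $\nu_j$ is independent of $j$. Let*

$$\gamma=\frac{s_*^2}{2L},\qquad Z=(\lambda_-+\gamma,\lambda_+-\gamma),\qquad E_j=(\lambda_+-\ell_j^+)+(\ell_j^--\lambda_-)+\delta_j^2+\bar t_j.$$

*Then there is a summable sequence $\varepsilon_j\ge0$ such that*

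$$\delta_j^2\le C\nu_j(Z)+\varepsilon_j,\qquad \sum_{j_0\le j\le J}E_j=o(J).\tag{17}$$

*Proof.* Let $s_j\ge s_*$. If $\hat t_j=0$ or $s_j\ge2s_*$, then (14) gives $s_{j+1}\ge s_*$. Otherwise $s_j/\hat h_j<\sin a$, so $|\omega_j|>\cos a\ge\sin\psi_j^*$. Hence $\hat t_j(m_j'-m_j)\ge h_*|\hat t_j|$, and (14) gives $s_{j+1}\ge s_j$. This proves the first assertion. Summing (14) now yields

$$\sum_{j_0\le j\le J}\delta_j^2=O(\log J).\tag{18}$$

Every probability measure on $[\lambda_-,\lambda_+]$ satisfies $s^2\le(m-\lambda_-)(\lambda_+-m)$. For zero tilt, the zeros of $w_j$ are the successive means, so they lie in $[\lambda_-+2\gamma,\lambda_+-2\gamma]$. By Lemma 4, for small $t_*$,

$$1/C\le w_j\le C,\qquad 1/C\le w_j'\le C\qquad\text{on }Z_+=[\lambda_+-\gamma,\lambda_+].$$

The same holds with $-w_j'$ on $Z_-=[\lambda_-,\lambda_-+\gamma]$. Since $\nu_{j+1}=w_j^2\nu_j$, both endpoints stay in the support. Also, the conditional measures of $\nu_j$ on $Z_\pm$ converge weakly to the point masses at $\lambda_\pm$.

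Let $M_j^\pm$ and $V_j^\pm$ be the means and variances of these conditional measures. With conditional expectations on $Z_+$,

$$M_{j+1}^+-M_j^+=\frac{\operatorname{Cov}(\lambda,w_j^2)}{\mathbb E\,w_j^2}\ge\frac{V_j^+}{C}.$$

Thus $\sum V_j^+<\infty$, and likewise $\sum V_j^-<\infty$. The minimality of $Q_j$ gives

$$\delta_j^2\le\int(\lambda-M_j^-)^2(\lambda-M_j^+)^2d\nu_j\le C\bigl(V_j^-+V_j^++\nu_j(Z)\bigr),$$

which is the first part of (17).

Finally, $Q_j(\lambda_+)\ge2s_*(\lambda_+-\ell_j^+)$. By (15) and the bound $w_j(\lambda_+)\ge1/C$,

$$\log\frac{\nu_{j+1}(Z_+)}{\nu_j(Z_+)}=2\log w_j(\lambda_+)+o(1)\ge\frac{\lambda_+-\ell_j^+}{C}-C\delta_j^2-o(1).$$

We sum this inequality and use $\nu_j(Z_+)\le1$ and (18). The result is $\sum_{j\le J}(\lambda_+-\ell_j^+)=o(J)$. The left endpoint is treated in the same way. □

**Theorem 6.** *Under Assumption 1, Algorithm 2 satisfies $r\le\max\{1/2,e^{-T\Gamma}\}$ for every starting point, where*

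$$\Gamma=\frac12\int_a^{\pi/2}p(\chi)\log\left(1+\frac4{\kappa\sin^2\chi}\right)d\chi .$$

*Proof.* If $s_j<s_*$ for all $j$, the method is steepest descent, and $r\le s_*/\mu<1/2$. Otherwise Lemma 5 applies. Let $\lambda_0$ and $H$ be the midpoint and the half-length of $[\lambda_-,\lambda_+]$. If $H<2h_*$, then (10) gives $r\le H/\mu<1/2$. We therefore assume $H\ge2h_*$.

Write $m_j=\lambda_0+H\sin\psi_j$ with $|\psi_j|<\pi/2$. Then $H\cos\psi_j\ge s_*$, and (7) gives

$$\omega_j=\sin\psi_j+O(E_j),\qquad s_j=H\cos\psi_j+O(E_j).$$

Hence (13) becomes

$$\psi_{j+1}=\psi_j+2(n-1)\hat t_j+O(\delta_j^2+\bar t_jE_j).\tag{19}$$

We examine one cycle $TN<nj\le N$ as $N\to\infty$. By (17), for every $\zeta>0$, all but $o(N)$ blocks of the cycle have $E_j\le\zeta$. Also, $\sum\bar t_j\sqrt{E_j}=o(1)$ over the cycle.

*(a) The zigzag becomes balanced.* For $nj\le4TN$ the target is zero, so $\hat t_j(m_j'-m_j)\ge0$. By (14), $s_{j+1}\ge s_j-C\bar t_j^2$. By (7), we also have

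$$s_{j+1}\ge s_j+2(n-1)\bar t_j\Bigl(\sqrt{H^2-s_j^2}-C\sqrt{E_j}\Bigr).$$

This covers the case $\hat h_j<h_*$ as well, since then $E_j\ge2h_*$.

Fix $\zeta>0$. As long as $\arcsin(s_j/H)\le\pi/2-\zeta$, this angle increases by at least $2(n-1)\bar t_j$ per block, up to errors with sum $o(1)$. Over $TN<nj\le3TN$ these increments would add up to $2c'\log3+o(1)$, and $2c'\log3>\pi/2$. So the angle exceeds $\pi/2-\zeta$ by iteration $3TN$. From then until iteration $4TN$, $s_j$ loses only $o(1)$. Thus $s_j=H-o(1)$ and $\psi_j=o(1)$, uniformly for $3TN\le nj\le4TN+n$.

*(b) Following the path suppresses the interior.* Let $4TN\le nJ\le N$, and suppose that $\psi_j-\psi_j^*=o(1)$ uniformly for $3TN\le nj<nJ$. We claim that $\nu_J(Z)$ is exponentially small in $N$.

The points of $Z$ have the form $\lambda=\lambda_0\pm H\cos\varphi$ with $\varphi\in[\varphi_0,\pi/2]$, for some $\varphi_0>0$. The polynomials $w_j$ are uniformly bounded. By (15), for each $\zeta>0$, all but $o(N)$ of them satisfy

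$$|w_j(\lambda)|\le e^{nK(\varphi,\chi(nj/N))/2}+\zeta .$$

Consequently, uniformly in $\varphi$,

$$\frac1N\sum_{3TN\le nj<nJ}\log w_j(\lambda)^2\le\frac2n\int_{3T}^{nJ/N}\log\bigl(e^{nK(\varphi,\chi(\tau))/2}+\zeta\bigr)d\tau+o(1).\tag{20}$$

We have $K(\varphi,\chi)>0$ exactly when $\sin^2\varphi>2\sin^2\chi$. Since $\chi(\tau)$ is nonincreasing, $K(\varphi,\chi(\tau))$ can change sign only from negative to positive. Together with (9), this shows that its integral over $[4T,\tau_1]$ is nonpositive for every $\tau_1\in[4T,1]$. Its integral over $[3T,4T]$ is at most $T\log\cos^2\varphi_0<0$.

The integral term in (20) is continuous in $(\varphi,\tau_1)$, where $\tau_1=nJ/N$. As $\zeta\downarrow0$, it decreases to $\int_{3T}^{\tau_1}K\,d\tau<0$. By compactness, it is uniformly negative for some $\zeta>0$. Since $\nu_{j+1}=w_j^2\nu_j$, the claim follows.

*(c) The path is followed.* Let $J$ be the first block of the cycle with $nJ\ge4TN$ and $\nu_J(Z)>N^{-2}$. If there is none, let $J$ be the last block. By (17), the errors in (19) have sum $o(1)$ over $4TN\le nj<nJ$. By (8) with $c'$, for large $N$,

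$$|\psi_{j+1}^*-\psi_j^*|\le2(n-1)\bar t_j .$$

Fix $\zeta>0$. If $|\psi_j-\psi_j^*|>\zeta$ and $E_j$ is small in terms of $\zeta$, the tilt has full size and moves $\psi_j$ towards $\psi_j^*$. Thus, apart from the errors in (19), the quantity $\max\{|\psi_j-\psi_j^*|,2\zeta\}$ can increase in only $o(N)$ blocks, and by $O(1/N)$ in each. With (a), this gives $\psi_j-\psi_j^*=o(1)$ up to $J$.

By (b), $\nu_J(Z)\le N^{-2}$ for large $N$. So $J$ is the last block, and the path is followed to the end of the cycle.

*(d) The rate.* We have $\lambda_-\lambda_+/H^2\ge4/\kappa$. Multiplying (16) over $4TN\le nj\le N$, and using (6) for the exceptional blocks and the earlier iterations, gives

$$\|g_{\lceil N\rceil}\|\le e^{-N(\Gamma-o(1))}.$$

By (6), the same bound holds for $\|g_k\|$ when $N\le k\le N/T$. Hence $r\le e^{-T\Gamma}$. □

It remains to find good profiles. When $c>\pi/4$, a constant profile is enough. When $c=\pi/4$, we let the path slow down near its end and speed up just before that.

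**Lemma 7.** *Let $a=\kappa^{-1/2}$, with $\kappa$ sufficiently large.*

(i) *If $c>\pi/4$, some $c$-feasible profile has $T\Gamma\ge\kappa^{-1/2}/C$.*

(ii) *If $c=\pi/4$, some $c$-feasible profile has $T\Gamma\ge\kappa^{-3/4}(\log\kappa)^{1/2}/C$.*

*Here $C$ depends only on $c$.*

*Proof.* Any profile with $p\ge1/C$ has $\Gamma\ge a/C'$, as we see by integrating over $[a,2a]$. So we only need feasibility and a lower bound on $T$.

Let $F_\varphi(x)=\int_0^xK(\varphi,\chi)\,d\chi$. From $\sin^2\chi-\sin^2\varphi=\sin(\chi+\varphi)\sin(\chi-\varphi)$ we obtain $F_\varphi(x)=\int_0^\varphi W(y,x)\,dy$, where

$$W(y,x)=\log\left|\frac{\sin(x+y)}{\sin(x-y)}\right|=2\operatorname{artanh}\min\left\{\frac{\tan y}{\tan x},\frac{\tan x}{\tan y}\right\}.\tag{21}$$

Thus $F_\varphi(x)$ is nonnegative and nondecreasing in $\varphi$, and $F_\varphi(\pi/2)=0$.

(i) Take a constant $p\in(1/(2c),2/\pi)$. Then (8) holds and $4T\ge1-\pi p/2>0$. The integral in (9) equals $-pF_\varphi(a)\le0$.

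(ii) Let $\eta=\eta_0\sqrt{a\log(1/a)}$, where $\eta_0$ is a small absolute constant. Set

$$p(\chi)=\frac2\pi\Bigl(1+\frac\eta2\Bigr)q(\chi),\qquad q(\chi)=\begin{cases}1,&a\le\chi\le4\eta,\\1-2\eta,&4\eta<\chi\le8\eta,\\1-\eta,&8\eta<\chi\le\pi/2.\end{cases}$$

For large $\kappa$ we have $a\le(4-\pi)\eta$ and $8\eta\le\pi/4$. Then $\tau(4\eta)\le1-2\eta$, so $q\ge\tau$, and (8) holds. Also,

$$4T\ge1-(1+\eta/2)(1-\eta)\ge\eta/2,$$

which gives the stated bound on $T\Gamma$. Condition (9) reads

$$\eta\bigl(2F_\varphi(4\eta)-F_\varphi(8\eta)\bigr)\le F_\varphi(a).\tag{22}$$

Since $\tan8\eta\ge2\tan4\eta$ and $\operatorname{artanh}$ is convex on $[0,1)$, we have $2W(y,4\eta)\le W(y,8\eta)$ for $y>8\eta$. The left side of (22) is therefore nonincreasing for $\varphi\ge8\eta$, and it suffices to treat $\varphi\le8\eta$.

For $x,y\le\pi/4$, formula (21) gives

$$\frac{xy}{x^2+y^2}\le W(y,x)\le\log\left|\frac{x+y}{x-y}\right|.$$

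The upper bound shows that the left side of (22) is at most $C_0\varphi^2$, with $C_0$ absolute. The lower bound and the concavity of the logarithm give, for small $a$,

$$F_\varphi(a)\ge\frac a2\log\Bigl(1+\frac{\varphi^2}{a^2}\Bigr)\ge\frac{a\varphi^2}{128\eta^2}\log\Bigl(1+\frac{64\eta^2}{a^2}\Bigr)\ge\frac{\varphi^2}{128\eta_0^2}.$$

So (22) holds if $128C_0\eta_0^2\le1$. □

## 3. Lower Bounds

All lower bounds come from one test problem:

$$\text{the space is }L^2[\mu,L],\qquad (Ax)(\lambda)=\lambda x(\lambda),\qquad g_0\equiv1.\tag{23}$$

The tilts are now arbitrary, subject only to

$$\limsup_{k\to\infty}k|t_k|\le c.\tag{24}$$

Here $g_k$ is a polynomial $P_k$ with leading coefficient $\prod_{i<k}(-\alpha_i)$, so the iteration never terminates. In this section $m_k$ and $s_k$ belong to $g_k$, and we write $s_k=h\sin\chi_k$ with $\chi_k\in[0,\pi/2]$.

We first show that $\chi_k$ cannot decrease quickly.

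**Lemma 8.** *As $N\to\infty$, uniformly for $N/2\le k\le N$,*

$$\chi_k\le\chi_N+2c\log(N/k)+o(1).$$

*Proof.* Fix a small $\zeta>0$, and let $\bar\chi_k$ be the point of $[\zeta,\pi/2-\zeta]$ nearest to $\chi_k$. For large $k$,

$$\bar\chi_{k+1}\ge\bar\chi_k-2|t_k|-C_\zeta t_k^2 .$$

This is trivial if $\chi_k<\zeta$. Otherwise it follows from (11), whose right side increases with $s$. Now sum, use (24), and let $\zeta\to0$. □

A *limit measure* is a weak limit $\sigma$ of the empirical distributions of the pairs $(m_k,\chi_k)$, $k<N$, along a sequence $N\to\infty$. Define

$$\Phi(y)=\frac1{4-2\sqrt2}\log\left(1+\frac1{y^2(2+y^2)}\right).$$

This function is positive and decreasing. It has a logarithmic singularity at $0$ and is $O(y^{-4})$ at infinity. The logarithm equals $2\log(1+y^{-2})-\log(1+2y^{-2})$, which gives $\int_0^\infty\Phi=\pi/2$.

The next lemma shows that fast convergence needs small values of $\chi_k$, and that such values cannot occur too often.

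**Lemma 9.** *Let $\sigma$ be a limit measure. Along the sequence that defines it,*

$$\liminf\frac{\log\|g_N\|}{N}\ge\max\left\{\log\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\ -\int\log\Bigl(1+\frac{12}{\kappa\chi^2}\Bigr)d\sigma\right\}.\tag{25}$$

*Moreover, with an absolute constant $C$,*

$$\int\Phi(\chi/b)\,d\sigma\le b+Cb^3\quad(0<b\le1),\qquad \sigma\{\chi\le y\}\le Cy\quad(y>0).\tag{26}$$

*Proof.* By (1),

$$P_{k+1}=(1-\alpha_k\lambda+\varepsilon_k)P_k-\varepsilon_kP_{k-1},\qquad \varepsilon_k=\alpha_k\beta_k/\alpha_{k-1}.$$

By (3) and (6), $|\beta_k|\le\sqrt\kappa|t_k|$, so $\varepsilon_k\to0$. Fix $\lambda\in\mathbb C\setminus[\mu,L]$. By (10), the coefficient of $P_k$ is $1-\lambda/m_k+o(1)$. Its modulus is eventually at least some $2\varrho>0$.

There are two cases. If $|P_k(\lambda)|>\varrho|P_{k-1}(\lambda)|$ for some sufficiently large $k$, then this inequality persists, and

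$$P_{k+1}(\lambda)/P_k(\lambda)=1-\lambda/m_k+o(1).\tag{27}$$

Otherwise the recurrence gives $\varrho|P_k(\lambda)|\le|\varepsilon_k||P_{k-1}(\lambda)|$ for all large $k$, so $|P_k(\lambda)|^{1/k}\to0$.

Suppose that the second case held on a set of positive area. By Egorov's theorem, the convergence would be uniform on a bounded set $S$ of positive area. But the leading coefficient of $P_k$ decays at most exponentially, and the average of $\log|\lambda-z|$ over $\lambda\in S$ is bounded below uniformly in $z\in\mathbb C$. So the average of $k^{-1}\log|P_k|$ over $S$ is bounded below, a contradiction. Thus (27) holds almost everywhere.

Let $G$ be the Green function of $\mathbb C\setminus[\mu,L]$, given by $G(\bar m\pm h\cosh w)=\operatorname{Re}w$ for $\operatorname{Re}w>0$. The Bernstein–Walsh inequality [15] and the Legendre expansion give

$$|P_N(\lambda)|\le e^{NG(\lambda)}\max_{[\mu,L]}|P_N|\le e^{NG(\lambda)}\frac{N+1}{\sqrt{2h}}\|g_N\|.$$

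Using (27) for the left inequality and (10) for the right one, we obtain

$$\int\log\Bigl|1-\frac\lambda m\Bigr|d\sigma-G(\lambda)\le\liminf\frac{\log\|g_N\|}N\le\int\log\frac{h\sin\chi}m\,d\sigma.\tag{28}$$

By continuity, this holds for every $\lambda\notin[\mu,L]$.

The choice $\lambda=0$ gives the first bound in (25). For the second, let $\lambda\uparrow\mu$. By (12), $m-\mu\ge h(1-\cos\chi)\ge h\chi^2/3$. Since $\mu/h\le4/\kappa$, we get $m/(m-\mu)\le1+12/(\kappa\chi^2)$, as required.

By (28), the function

$$D(\lambda)=G(\lambda)+\int\log\frac{h\sin\chi}{|\lambda-m|}\,d\sigma$$

is finite, nonnegative, and harmonic off $[\mu,L]$. Hence

$$U(w)=\tfrac12\bigl[D(\bar m+h\cosh w)+D(\bar m-h\cosh w)\bigr]$$

is nonnegative and harmonic for $\operatorname{Re}w>0$. For real $w$,

$$U(w)=w-\frac12\int\log\frac{\sinh^2w+z}{\sin^2\chi}\,d\sigma,\qquad z=1-\frac{(m-\bar m)^2}{h^2}\ge\sin^2\chi .$$

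Harnack's inequality for the half-plane states that $U(w')\le(w'/w)U(w)$ for $0<w<w'$. Take $\sinh w=b$ and $\sinh w'=\sqrt2\,b$. Then $U(w')\le2U(w)$, that is,

$$\frac12\int\log\frac{(b^2+z)^2}{(2b^2+z)\sin^2\chi}\,d\sigma\le2w-w'=(2-\sqrt2)b+O(b^3).$$

The integrand increases with $z$. Replacing $z$ by $\sin^2\chi$ and using $\sin\chi\le\chi$ proves the first part of (26). The second part follows by taking $b=y$, and it is trivial for $y>1$. □

**Theorem 10.** *Consider problem (23) with exact line search and any tilts that satisfy (24). For large $\kappa$, with $C$ depending only on $c$:*

(i) *if $c<\pi/4$, then $\liminf_k\|g_k\|^{1/k}\ge1-C/\kappa$;*

(ii) *if $c=\pi/4$, then $r\ge1-C\kappa^{-3/4}(\log\kappa)^{1/2}$.*

*Proof.* Let $\chi_*=\liminf\chi_k$. Choose a sequence $N\to\infty$ with $\chi_N\to\chi_*$, along which the empirical distributions over $k<N$ and over $k<N/2$ converge. Call the limits $\sigma$ and $\sigma'$.

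Suppose that $\chi_*\le a\le b\le1$ and $a>0$. We apply Lemma 8 to the bounded nonincreasing function $\Phi(\max\{\chi,a\}/b)$. It shows that the indices $N/2\le k<N$ contribute to $\int\Phi(\chi/b)\,d\sigma$ at least

$$\int_{1/2}^1\Phi\Bigl(\frac{a+2c\log(1/\tau)}b\Bigr)d\tau=\frac b{2c}\int_0^{(2c\log2)/b}\Phi\Bigl(y+\frac ab\Bigr)e^{-by/(2c)}dy .$$

Now use $e^{-x}\ge1-x$, the finiteness of $\int_0^\infty y\Phi(y)\,dy$, and $\int_0^{a/b}\Phi\le C(a/b)\log(2b/a)$. The last expression is then at least

$$\frac{\pi b}{4c}-C\Bigl(b^2+a\log\frac{2b}a\Bigr).$$

Comparison with (26) gives

$$0\le\frac12\int\Phi(\chi/b)\,d\sigma'\le\Bigl(1-\frac\pi{4c}\Bigr)b+C\Bigl(b^2+a\log\frac{2b}a\Bigr).\tag{29}$$

(i) Choose first $b$ and then $a$, depending only on $c$, so small that the right side of (29) is negative. It follows that $\chi_*>a$. Every limit measure is therefore supported in $\{\chi\ge a\}$, and (25) proves the claim.

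(ii) Put

$$a=\max\{\chi_*,\kappa^{-1/2}\},\qquad b=\sqrt{a\log(1/a)}.$$

If $\chi_*$ exceeds a small absolute constant, then (25) gives $r\ge1-C/\kappa$. So we may assume that $a$ is small and $\sqrt a\le b\le1/10$. The linear term in (29) now vanishes, and we get

$$\sigma'\{\chi\le3b\}\le Cb^2.\tag{30}$$

Let $N_1$ be the last index $k<N/2$ with $\chi_k\le b$, or $0$ if there is none. Pass to a subsequence with $N_1/N\to\vartheta$. If $\vartheta=0$, then $\sigma'\{\chi<b\}=0$.

If $\vartheta>0$, Lemma 8 gives $\chi_k\le3b$ for $(1-b)N_1\le k\le N_1$ and large $N$. Hence $\sigma'\{\chi\le3b\}\ge2\vartheta b$, and (30) yields $\vartheta\le Cb$. On the set $\{\chi<b\}$, the measure $\sigma'$ equals $2\vartheta$ times a limit measure taken along $N_1$. In both cases, (26) gives

$$\sigma'\{\chi\le y\}\le Cby\qquad(y<b).\tag{31}$$

The measure $\sigma'$ is supported in $\{\chi\ge\chi_*\}$. We sum over dyadic intervals, using (31) below $b$ and (26) from $b$ upwards. This gives

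$$\int\log\Bigl(1+\frac{12}{\kappa\chi^2}\Bigr)d\sigma'\le\frac{Cb}{\kappa a}+\frac C{\kappa b}\le\frac{2C}\kappa\sqrt{\frac{\log(1/a)}a}.$$

Since $a\ge\kappa^{-1/2}$, the right side is $O(\kappa^{-3/4}(\log\kappa)^{1/2})$. Applying (25) to $\sigma'$ completes the proof. □

**Theorem 11.** *For every fixed $c>0$, the factor $R_c(\kappa)$ defined by (4) satisfies (5) as $\kappa\to\infty$.*

*Proof.* For $c<\pi/4$, zero tilts give the Kantorovich bound $r\le(\kappa-1)/(\kappa+1)$. For $c\ge\pi/4$, the upper bounds on $R_c(\kappa)$ follow from Theorem 6 and Lemma 7. The lower bounds follow from Theorem 10 when $c\le\pi/4$, and from the first term in (25) when $c>\pi/4$. □

The four specific methods of [4] lie below the threshold. Under Assumption 1, each of them has $\|v_k\|=O(\|g_{k-1}\|)$, so its tilts are bounded. The standard estimate

$$f(x_{k+1})\le\Bigl(1-\frac1{\kappa(1+t_k^2)}\Bigr)f(x_k)$$

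then shows that the gradients, and hence the tilts, decay geometrically. So Theorem 10(i) applies for every $\epsilon>0$.

The lower bounds also restrict dimension-free estimates in Euclidean spaces. By Gauss–Legendre quadrature, the step lengths and gradient norms of the first $N$ steps on (23) are those of a problem in $\mathbb R^{N+1}$. Suppose that tilts with $|t_k|\le c/k$ could achieve $\|g_k\|\le C\rho^k\|g_0\|$ on all these problems, with $C$ independent of $N$. A diagonal subsequence of the tilts would achieve the same on (23). Therefore $\rho$ obeys the lower bounds proved for $r$.

## 4. Conclusions

For the family (2) with exact line search on quadratics and $\|v_k\|\le c\epsilon/k$, we have determined the order of the best worst-case rate for every $c>0$. It is the order of steepest descent below $c=\pi/4$ and the order of linear conjugate gradients above it. At $c=\pi/4$, the asymptotic cost of one digit has order $\kappa^{3/4}/\sqrt{\log\kappa}$.

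The upper bounds assume exact arithmetic and known bounds $\mu$ and $L$. They are asymptotic for each fixed problem, and we have not bounded the initial transient. Algorithm 2 therefore serves to establish sharpness, and we make no claim about its practical speed. Whether a similar transition occurs for nonquadratic objectives or inexact line searches remains open.
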